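# Which measures survive selection bias? A reduction to ratios, and a complete criterion for fully measured graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The odds ratio can be estimated from many preferentially sampled data sets in which the underlying risks cannot. This paper asks which other measures have this property. We work with a known causal DAG, finite-valued variables and strictly positive distributions. A measure is any formula, built with arithmetic, exponentials and logarithms, in finitely many observational or interventional probabilities.

We first show that, when the numbers of categories are not fixed in advance, a measure is recoverable if and only if it is a function of recoverable *ratios*, that is, products of powers of the same probabilities. This holds even with unmeasured variables. We then give a necessary and sufficient graphical criterion for recovering a ratio when all variables are measured. The criterion holds for any numbers of categories and supplies an estimand. Under both assumptions together, a polynomial-time algorithm lists finitely many ratios whose functions are exactly the recoverable measures.

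## 1 INTRODUCTION

When the chance of entering a sample depends on the variables under study, most features of the population are lost. A few remain. The best known is the odds ratio (OR), which is unchanged by sampling on the outcome (Cornfield, 1951). Bareinboim and Pearl (2012) and Chen and Pearl (2013) gave graphical criteria for recovering the OR under general selection mechanisms. The latter traced failure to three kinds of *resilient paths*.

These criteria, and their successors for conditional probabilities and causal effects, each treat one kind of query. They do not say what else a biased study can deliver. Nor can this be learned by testing probabilities one at a time, since a function of unrecoverable probabilities may be recoverable. For example, take $X\to W\to Y$ with selection on both treatment and outcome, $X\to S\leftarrow Y$. No risk $P(y\mid do(x))$ is recoverable, and yet

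$$OR(Y,X)=\frac{OR(Y,X\mid S=1)}{OR(Y,X\mid w,S=1)}. \tag{1}$$

In this paper, we fix any finite list of observational or interventional probabilities and study all measures formed from it at once.

1. If the numbers of categories are not fixed, every recoverable measure is a function of recoverable products of powers of the listed probabilities (Theorem 1). Unmeasured variables are allowed. Thus the multiplicative form of the OR is forced.
2. If all variables are measured, such a product is recoverable exactly when it passes two graphical tests (Theorems 2 and 3). This holds for any numbers of categories, including binary variables.
3. Under both assumptions, a generating set for all recoverable measures of the list can be computed in polynomial time (Corollary 1).

Throughout, $G$ is a directed acyclic graph (DAG) on $V\cup\{S\}$. The node $S$ is a sink, and a unit is sampled when $S=1$. The measured variables form a set $O\subseteq V$, and $G$ is *fully measured* if $O=V$. We write $pa(v)$ and $ch(v)$ for parents and children. We put $fa(v)=\{v\}\cup pa(v)$ for $v\in V$, and $fa(S)=pa(S)$. Finally, $R\subseteq V$ is the set of ancestors of $S$, and $R^+=R\cup\{S\}$.

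## 2 BACKGROUND

This section defines measures and recoverability, and then reviews earlier results.

### 2.1 Measures and Recoverability

Each $v\in V$ has a finite set of at least two *named* values, including all those that occur in the query. One of them, $o_v$, serves as a reference value.

A *model* $P$ gives each $v\in V$ a finite domain containing its named values and a strictly positive kernel $p_v(x_{fa(v)})=P(x_v\mid x_{pa(v)})$. It also gives a selection probability $p_S(x_{fa(S)})\in(0,1]$. An intervention $do(x_T)$ fixes the values on $T$ and deletes the kernels of $T$. We write $P^*=P(\cdot\mid S=1)$.

The domains are *fixed* if they are prescribed in advance. They are *free* if all finite domains containing the named values are allowed. With free domains, we do not assume that the named values are exhaustive.

**Definition 1.** *(Ratios and Measures)* A *target list* is a vector $q=(q_1,\dots,q_k)$ of probabilities of the form $P(x_A\mid do(x_T),x_C)$. The sets $A\neq\emptyset$, $T$ and $C$ are disjoint, and the sets and values may differ between entries.

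- A *ratio* is a product $q^\lambda=\prod_j q_j^{\lambda_j}$ with $\lambda\in\mathbb R^k$.
- A *measure* is a quotient $f(q)=f_1(q)/f_2(q)$ of two elementary functions on $(0,1)^k$.

A function on an open set is *elementary* if it is built from coordinates and real constants by finitely many arithmetic operations, exponentials and logarithms, each defined on the whole set. Such a function is analytic.

Risks, risk ratios, ratios of odds ratios, and the odds ratio itself,

$$OR(Y,X\mid c)=\frac{P(x,y,c)\,P(x',y',c)}{P(x,y',c)\,P(x',y,c)},$$

are ratios. Risk differences, attributable fractions, additive interactions and correlation coefficients of a table are measures.

**Definition 2.** *(Recoverability)* Two models are *twins* if they have the same distribution $P^*(x_O)$. A quantity is *recoverable* if it has the same value in any two twins in which it is defined.

This is the G-recoverability of Bareinboim and Pearl (2012), for positive models and a general query. The exponents $\lambda$ for which $q^\lambda$ is recoverable form a linear space, which we denote by $\Lambda(q)$.

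### 2.2 Previous Work

Edwards (1963) showed that a measure on a $2\times2$ table that is determined by $P(y\mid x)$, and also by $P(x\mid y)$, is a function of the OR. Theorem 1 can be read as a counterpart for arbitrary graphs and target lists.

Didelez et al. (2010), Bareinboim and Pearl (2012) and Chen and Pearl (2013) recover the OR by equating it to a stratum-specific OR in the sample. Bareinboim et al. (2014) characterize the recoverable conditional probabilities. Bareinboim and Tian (2015) characterize the recoverable causal effects in fully measured graphs, and Correa et al. (2019) treat causal effects with unmeasured confounders. Chen and Mooij (2026) identify interventional distributions from ancestral graphs with selection. Qiu et al. (2026) recover average treatment effects by restricting the class of distributions. To our knowledge, no published criterion covers arbitrary ratios or arbitrary measures.

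Evans and Didelez (2015) study a different notion, recovery for almost all parameters with fixed domains. Their idea reappears in Subsection 3.4.

Our proofs borrow several tools:

- The blocks of Subsection 3.2 are the c-factors of Tian and Pearl (2002). Tian (2004) uses their cancellation for conditional effects.
- Closure under products is the familiar tensor-power trick, used for graph densities by Blekherman et al. (2022).
- Moving a function between factors is the reparameterization of Wainwright et al. (2003).
- Lemma 7 is a standard fact about signed tables (see Abramsky and Brandenburger, 2011).

## 3 A CRITERION FOR THE RECOVERY OF GENERAL MEASURES

We first reduce measures to ratios. We then describe the paths that prevent recovery of a ratio, and finally give the full test.

### 3.1 Reduction to Ratios

**Theorem 1.** *Let the domains be free, and let $O\subseteq V$ be arbitrary. Let $\lambda^1,\dots,\lambda^d$ be a basis of $\Lambda(q)$. A measure $f(q)$ is recoverable if and only if, on the models in which it is defined, it is a function of $q^{\lambda^1},\dots,q^{\lambda^d}$.*

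*Proof.* See Appendix. ∎

The reason is that two models can be run side by side. This multiplies their target probabilities and preserves the twin relation.

Consider the risk difference $P(y\mid do(x))-P(y\mid do(x'))$, where $X$ is an ancestor of $Y$, and suppose that it is recoverable. Take twins with risks $(a_1,a_2)$ and $(b_1,b_2)$. Run each beside a third model with risks $(r_1,r_2)$. The results are twins, so $(a_1-b_1)r_1=(a_2-b_2)r_2$. Since $r_1/r_2$ can be varied, $a=b$. Hence, with free domains, this risk difference is recoverable only if both risks are.

The proof uses only one property of the data: the data of a product model are determined by the data of its factors. Theorem 1 therefore also holds when the data include unbiased margins, experimental distributions or several selected samples.

### 3.2 Non-Recoverability and Resilient Blocks

Since $P(x_A\mid do(x_T),x_C)=P(x_{A\cup C}\mid do(x_T))/P(x_C\mid do(x_T))$, every ratio is a product of powers of *terms* $P(x_A\mid do(x_T))$. We now factor the terms.

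**Definition 3.** *(Blocks)* Given a term $P(x_A\mid do(x_T))$, call a node outside $A\cup T$ *summed* if it has a directed path to $A$ that avoids $T$. Form the graph on $A$ and the summed nodes that keeps only the edges leaving summed nodes. Each connected component $K$ of this graph gives a *block* $\pi$, which consists of

- the set $K$;
- the set $H$ of summed nodes in $K$;
- the values that the term assigns to $(K\cup pa(K))\setminus H$.

We say that $\pi$ *mentions* the variables in the last set. The value of the block is

$$Q_\pi=\sum_{x_H}\prod_{v\in K}p_v(x_{fa(v)}).$$

Blocks from different terms are equal when all three ingredients agree. We write $x^\pi$ for the configuration of $V$ that has the block's values on the mentioned variables and reference values elsewhere.

A summed variable occurs only in the kernels of its own component, so each term is the product of its blocks. After collecting equal blocks, a ratio $\varphi$ takes the form

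$$\varphi=\prod_\pi Q_\pi^{e_\pi}. \tag{2}$$

A block *survives* if $e_\pi\ne0$.

**Definition 4.** *(Resilient Blocks)* A block is *resilient* if there is a directed path from a node of $H$ to $S$ whose first edge leaves $K$. Equivalently, some node of $H$ has a child in $R^+\setminus K$.

**Theorem 2.** *A ratio with a surviving resilient block is not recoverable. This holds for every $O$, for every choice of fixed domains, and for free domains.*

*Proof.* See Appendix. ∎

Intuitively, selection can reweight a summed variable along the path, and the kernels inside the block do not register the change. The difficulty is to show that the errors of different blocks never cancel.

We take the word "resilient" from Chen and Pearl (2013), whose three path types are illustrated by the following graphs. Each also contains $X\to Y$, and the query is $OR(Y,X)$.

| Type | Other edges | $K$ of the surviving blocks | Edge leaving $K$ |
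|---|---|---|---|
| 1 | $S\leftarrow W_2\to X\leftarrow W_1\to Y$ | $\{W_1,W_2,X,Y\}$ | $W_2\to S$ |
| 2 | $Y\leftarrow W\to S$ | $\{W,Y\}$ | $W\to S$ |
| 3 | $X\leftarrow W\to Y,\ W\to S$ | $\{W,X,Y\}$ | $W\to S$ |

### 3.3 Recovery Test

There is one more obstruction. If two families overlap, the data may not reveal which of the two kernels carries a given function of the overlap. A recoverable ratio must be insensitive to that choice.

**Definition 5.** *(Loads and Balance)* For a ratio (2) and a node $v\in R$, the *load* of $v$ is the signed table

$$n_v(x_{fa(v)})=\sum_{\pi:\ v\in K_\pi}e_\pi\,\mathbf 1\big[x_{fa(v)}=x^\pi_{fa(v)}\big].$$

Put $n_S=0$. The ratio is *balanced* if, for all $v,w\in R^+$, the tables $n_v$ and $n_w$ have the same margin on $fa(v)\cap fa(w)$. The margin on the empty set is the sum of all entries.

**Theorem 3.** *Let $G$ be fully measured, with either free domains or any fixed domains. A ratio $\varphi$ is recoverable if and only if it has no surviving resilient block and is balanced.*

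*In that case there is a signed table $\mu(x_R)$ with margin $n_v$ on $fa(v)$ for every $v\in R^+$, and*

$$\varphi=\prod_{x_R}P^*(x_R)^{\mu(x_R)}\ \prod_\pi\rho_\pi^{e_\pi}, \tag{3}$$

*where*

$$\rho_\pi=\sum_{x:\ x=x^\pi\text{ outside }H}\ \frac{P^*(x_R)}{P^*(x^\pi_R)}\prod_{v\in K\setminus R}P^*(x_v\mid x_{pa(v)}).$$

*Proof.* See Appendix. ∎

In particular, the verdict does not depend on the domains or on the reference values. Theorems 1 and 3, with the algorithm of Subsection 4.1, give the following.

**Corollary 1.** *Let $G$ be fully measured, with free domains. Given a target list $q$ of length $k$, one can compute in polynomial time $d\le k$ ratios with integer exponents, such that a measure of $q$ is recoverable if and only if it is a function of these ratios. Each of them has the estimand (3).*

First consider a single causal effect $P(y\mid do(x))$. Any node of $R$ in one of its blocks has a load with total one, whereas $n_S$ has total zero. So the effect is recoverable exactly when its blocks avoid $R$. This agrees with Bareinboim and Tian (2015).

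Next consider $OR(Y,X\mid c)$, for any covariate set. The surviving blocks are those that mention both $X$ and $Y$. Let $K^*$ be the union of their sets $K$, and let $J=\{v\in R^+: X,Y\in fa(v)\}$. The load is a $2\times2$ contrast on $J\cap K^*$ and zero elsewhere. Balance therefore says that $J\subseteq K^*$ or $J\cap K^*=\emptyset$.

In the example of the Introduction, $K^*=\{W,Y\}$ and $J=\{S\}$, and no surviving block is resilient. We may take $\mu=0$, and $\rho_\pi=1/P^*(o_W\mid x,y)$. Then (3) becomes (1).

Finally, consider $X\to Y\leftarrow W$ with $X\to S\leftarrow Y$, and the list of four risks $r_{xw}=P(y\mid do(x,w))$ with $x,w\in\{0,1\}$. Balance requires the exponents $\lambda_{xw}$ to have zero row and column sums. So $\Lambda(q)$ is spanned by the exponent of

$$\frac{r_{11}r_{00}}{r_{10}r_{01}},$$

the interaction estimated in the case-only design of Piegorsch et al. (1994). By Corollary 1, with free domains, no measure of these risks is recoverable except the functions of this one. For instance, the relative excess risk due to interaction is not. If we add a second common child $Z$ of $X$ and $W$, with $Z\to S$, then balance between $Y$ and $Z$ forces $\lambda=0$. Only constant measures then remain.

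### 3.4 The Role of the Assumptions

*Theorem 1 needs free domains.* Take the fully measured graph $X\to Y\leftarrow W$, $Y\to S$, with $X,Y$ binary and $W$ ternary. Let $r_{xw}=P(Y=1\mid x,w)$, and let $\Delta$ be the determinant with rows $(1,r_{0w},r_{1w})$.

Twins satisfy $P'=P\cdot h(y)$ for some $h$. If $h$ is constant, then $P'=P$. Otherwise, independence of $X$ and $W$ in both models forces the matrix $h(0)+(h(1)-h(0))r_{xw}$ to have rank one. Then $\Delta=0$ in $P$, and by symmetry in $P'$. So $\Delta$ is recoverable.

However, halving all six risks divides $\Delta$ by four, and by Theorem 3 it changes no recoverable ratio of them. Knowing that $Y$ has only two values is informative here, as in Evans and Didelez (2015).

*With unmeasured variables, the conditions of Theorem 3 remain necessary, but we claim no complete test.* They are necessary because twins for $V$ are also twins for $O$. The published OR criteria do not close the gap for positive models, as the following graph shows. Let only $U$ be unmeasured in

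$$X\to Y,\qquad X\to W_1\leftarrow U\to W_2\leftarrow Y,\qquad W_1\to W_3\to S\leftarrow W_4\leftarrow W_2 .$$

The test of Chen and Pearl (2013) rejects $OR(Y,X)$, because only $U$ can block the drain through $W_1$ and $W_2$.

Twins satisfy $P'(x_O)=P(x_O)h(w_3,w_4)$. In both models, $W_3$ and $W_4$ are independent given the other measured variables, so $h=h_3(w_3)h_4(w_4)$. Divide by $h_3$ and sum out all variables except $X,Y$. Since $W_3\perp\!\!\!\perp Y\mid X$ and $W_4\perp\!\!\!\perp X\mid Y$, we obtain

$$P'(x,y)\,E'[1/h_3\mid x]=P(x,y)\,E[h_4\mid y].$$

The two tables differ by row and column factors, so the OR is in fact recoverable.

## 4 ALGORITHMS

In this section $G$ is fully measured and $n=|V|$.

### 4.1 Recoverable Ratios

A target list of length $k$ has at most $2k$ terms. The blocks of one term, and their resilience, are found by graph searches in time linear in the size of $G$. Merging equal blocks leaves at most $2kn$ blocks. It also yields an integer matrix $B$ with $\log q=B\log Q$, where $Q$ is the vector of block values.

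The ratio $q^\lambda$ has exponents $e=B^{\mathsf T}\lambda$, so both conditions of Theorem 3 are linear in $\lambda$:

- Each resilient block contributes the equation $e_\pi=0$.
- Each load is supported on at most $2k$ cells, so each pair of nodes contributes at most $4k$ balance equations.

Thus $\Lambda(q)$ is the solution space of $O(kn^2)$ equations in $k$ unknowns with small integer coefficients. Gaussian elimination gives an integer basis in polynomial time, which proves Corollary 1. The table $\mu$ in (3) is produced by the recursion in Lemma 7.

### 4.2 Testing a Given Measure

Whether a given formula is a function of the basis can be checked by differentiation.

**Proposition 1.** *Let the domains be free. A measure $f$ is recoverable if and only if*

$$\sum_j w_j\,z_j\,\frac{\partial f}{\partial z_j}(z)=0$$

*for every $w\in\Lambda(q)^\perp$ and every $z\in(0,1)^k$ such that $f_2(z)\neq0$ and $\log z$ lies in the column space of $B$.*

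*Proof.* See Appendix. ∎

Suppose $f$ is a rational function with rational coefficients. Substituting $z_j=\prod_\pi Q_\pi^{B_{j\pi}}$, with the $Q_\pi$ as indeterminates, turns the condition into finitely many polynomial identities. Recoverability of such a measure is therefore decidable. We do not claim polynomial time for this last step.

## 5 CONCLUSION

For positive models with free domains, every recoverable measure of a target list is a function of its recoverable ratios. In a fully measured graph, a ratio fails to be recoverable for exactly two reasons: a resilient block survives, or its loads are unbalanced. Together these results describe all the recoverable measures of the list. Two questions are not settled here: a complete test for ratios with unmeasured variables, and general measures with fixed domains.

## Appendix

### Theorem 1

Let $\mathcal E\subseteq(-\infty,0)^{2k}$ be the set of vectors $(\log q(P),\log q(P'))$, where $P,P'$ range over all twins.

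**Lemma 1.** *With free domains, $\mathcal E$ is closed under addition.*

*Proof.* Given models $P_1,P_2$, define $P_1\otimes P_2$ as follows. Each domain is the Cartesian product of the two domains. Each kernel, including $p_S$, is the product of the two kernels. For each named value $x$, the pair $(x,x)$ is given the name $x$.

This is a positive model on $G$. Its two coordinates are independent under every intervention, so $q_j(P_1\otimes P_2)=q_j(P_1)q_j(P_2)$. Its selected distribution is the product of the two selected distributions. Hence, if $P_1,P_1'$ are twins and $P_2,P_2'$ are twins, so are $P_1\otimes P_2$ and $P_1'\otimes P_2'$. ∎

We use the following consequence of the o-minimality of the real exponential field (Wilkie, 1996): the zero set of an elementary function on an interval is a finite union of points and intervals. Since the function is analytic, it vanishes identically if it has infinitely many zeros.

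**Lemma 2.** *Let $\Phi$ be elementary on $(-\infty,0)^{m}$. If $\Phi$ vanishes on a nonempty subset $\mathcal A$ that is closed under addition, then it vanishes on $\operatorname{span}(\mathcal A)\cap(-\infty,0)^m$.*

*Proof.* Choose a basis $a_1,\dots,a_r\in\mathcal A$ of the span. The function $\Phi(\sum_i t_ia_i)$ is elementary on $(0,\infty)^r$ and vanishes at all positive integer points. Applying the fact above to $t_1$, then to $t_2$, and so on, shows that it vanishes everywhere.

So $\Phi$ vanishes on a nonempty relatively open subset of the convex set $\operatorname{span}(\mathcal A)\cap(-\infty,0)^m$. By analyticity it vanishes on the whole set. ∎

Now we prove Theorem 1.

*Proof.* A function of recoverable quantities is recoverable. Conversely, let $f=f_1/f_2$ be recoverable. Then

$$\Phi(a,b)=f_2(e^a)f_2(e^b)\big[f_1(e^a)f_2(e^b)-f_1(e^b)f_2(e^a)\big]$$

vanishes on $\mathcal E$. By Lemmas 1 and 2, it vanishes at every point of $\operatorname{span}(\mathcal E)$ with negative coordinates.

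By the definition of $\Lambda(q)$, the space $\Lambda(q)^\perp$ is spanned by the differences $a-b$ with $(a,b)\in\mathcal E$. Let $L$ be the span of all vectors $\log q(P)$. Every model is its own twin, and $(a-b,0)=(a,b)-(b,b)$. Therefore

$$\operatorname{span}(\mathcal E)=\{(b+w,\,b):\ b\in L,\ w\in\Lambda(q)^\perp\}. \tag{4}$$

Let $P,P'$ be any models in which $f$ is defined and which agree on $q^{\lambda^1},\dots,q^{\lambda^d}$. Put $a=\log q(P)$ and $b=\log q(P')$. Then $a-b\in\Lambda(q)^\perp$, so $(a,b)$ lies in (4). Hence $\Phi(a,b)=0$, and $f$ has the same value in both models. ∎

### Theorem 2

It suffices to treat fixed domains and $O=V$, because twins in that setting remain twins when the domains are freed or variables are hidden.

A *shift* is a family $g=(g_v)_{v\in R^+}$ of real functions $g_v(x_{fa(v)})$ with $\sum_v g_v\equiv0$. It is *centered* for a model if

$$\sum_{x_v}p_v\,g_v=0\qquad\text{for all }v\in R\text{ and all }x_{pa(v)}.$$

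We put $g_v=0$ for $v\in V\setminus R$.

**Lemma 3.** *Let $\kappa$ be a recoverable differentiable function of the kernels $(p_v)_{v\in V}$. If the shift $g$ is centered for a model, then at that model $\kappa$ has derivative zero in the direction $(p_vg_v)_{v\in V}$.*

*Proof.* Let $\omega(z)=z/(1-e^{-z})$, with $\omega(0)=1$. This function is smooth and positive, and it satisfies

$$\omega(z)=e^z\omega(-z),\qquad \omega(z)-\omega(-z)=z,\qquad \omega'(0)=\tfrac12 .$$

For small $|\varepsilon|$, define a model $P^\varepsilon$ by

$$p_v^\varepsilon=\frac{p_v\,\omega(\varepsilon g_v)}{Z_v^\varepsilon},\qquad Z_v^\varepsilon=\sum_{x_v}p_v\,\omega(\varepsilon g_v),\qquad p_S^\varepsilon=\tfrac12e^{\varepsilon g_S/2}.$$

Centering gives $Z_v^\varepsilon-Z_v^{-\varepsilon}=\varepsilon\sum_{x_v}p_vg_v=0$. Hence $p_v^\varepsilon=e^{\varepsilon g_v}p_v^{-\varepsilon}$ for every $v\in V\cup\{S\}$. The $g_v$ sum to zero, so $P^\varepsilon(x,S=1)=P^{-\varepsilon}(x,S=1)$, and the two models are twins.

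Thus $\kappa(P^\varepsilon)$ is an even function of $\varepsilon$, and its derivative at zero vanishes. Finally, $p_v^0=p_v$, and the derivative of $p_v^\varepsilon$ at zero is $p_vg_v/2$ for $v\in V$. ∎

We will apply Lemma 3 to *additive* kernels,

$$p_v(x_{fa(v)})=\alpha_v(x_v)+\sum_{u\in pa(v)}\beta_{uv}(x_u,x_v),$$

where $\sum_{x_v}\alpha_v(x_v)=1$, $\sum_{x_v}\beta_{uv}(x_u,x_v)=0$ and $\beta_{uv}(o_u,\cdot)=0$. The entries with no reference value among their arguments are free coordinates. Let $\theta_v$ be the coordinates of $p_v$, and let $\theta$ be all of them.

The kernels are positive on a nonempty open set of $\theta$. Every kernel that depends on at most one parent is additive. Each $Q_\pi$ is now a polynomial in $\theta$, so it may also be evaluated at kernels with zeros.

**Lemma 4.** *Each $Q_\pi$ is irreducible in $\mathbb R[\theta]$, and has degree exactly one in $\alpha_u$ for every $u\in H$. Distinct blocks give non-proportional polynomials.*

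*Proof.* The polynomial $Q_\pi$ involves only the groups $\theta_v$ with $v\in K$, and has degree at most one in each group.

Fix $v\in K$. By Definition 3, there is a directed path $v=v_0\to\dots\to v_r$, possibly of length zero, with $v_r\in K\setminus H$ and all earlier nodes in $H$. For $i\geq1$, let $v_i$ take the value $x^\pi_{v_i}$ when $v_{i-1}$ takes the value $x^\pi_{v_{i-1}}$, and some other value otherwise. Let each node $w\in K$ off the path be constant at $x^\pi_w$. With these kernels,

$$Q_\pi=p_v(x^\pi_{fa(v)}). \tag{5}$$

So $Q_\pi$ involves every $\theta_v$ with $v\in K$.

Now let $u\in H$ be a parent of $v$. By acyclicity, $u$ is off the path. Keep the choices above, but give $u$ the kernel $\alpha_u$ and let the kernel of $v$ depend only on $u$. Then

$$Q_\pi=\sum_{x_u}\alpha_u(x_u)\,P(x_v^\pi\mid x_u). \tag{6}$$

Every $u\in H$ has a child in $K$, so (6) proves the claim about degrees.

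Suppose that $Q_\pi$ is a product of two nonconstant polynomials. Each group $\theta_v$ occurs in exactly one of them, which splits $K$ into two nonempty parts. Since $K$ is connected by edges leaving $H$, some edge $u\to v$ with $u\in H$ joins the parts. Then (6) is a function of $\theta_u$ times a function of $\theta_v$.

Take two values of $u$. Let $\alpha_u$ range over their point masses, and let $P(x^\pi_v\mid\cdot)$ range over their indicators. The four resulting values of (6) form an identity matrix, which has rank two. This is a contradiction, so $Q_\pi$ is irreducible.

Finally, suppose that $Q_\pi=cQ_\sigma$. The two blocks involve the same variables, so they have the same $K$. At $\beta=0$,

$$Q_\pi=\prod_{v\in K\setminus H}\alpha_v(x_v^\pi). \tag{7}$$

The affine forms $\alpha_v(x)$ are nonconstant and pairwise non-proportional. So the blocks have the same $H$ and the same values on $K\setminus H$, and $c=1$.

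We may therefore use the same substitution (5) for both blocks. It gives $p_v(x^\pi_{fa(v)})=p_v(x^\sigma_{fa(v)})$ for every $v\in K$ and every additive $p_v$. Taking $p_v$ to depend on one parent at a time shows that the values on $pa(K)$ agree too. Hence $\pi=\sigma$. ∎

Next we construct a shift that is centered for each additive model. For $u\in pa(S)$, put $m_{uS}(x_u)=\mathbf 1[x_u\ne o_u]$. For $v\in R$, in reverse topological order, and for $u\in pa(v)$, put

$$\tau_v=\sum_{w\in ch(v)\cap R^+}m_{vw},\qquad c_v=\sum_{x_v}\alpha_v(x_v)\tau_v(x_v),\qquad m_{uv}(x_u)=\sum_{x_v}\beta_{uv}(x_u,x_v)\tau_v(x_v).$$

Define

$$g_v=\tau_v(x_v)-c_v-\sum_{u\in pa(v)}m_{uv}(x_u),\qquad g_S=\sum_{v\in R}c_v-\sum_{u\in pa(S)}m_{uS}(x_u). \tag{8}$$

Each $m_{uv}$ and each $c_v$ occurs once with each sign, so $g$ is a shift. It is centered because $g_v=\tau_v-E[\tau_v\mid x_{pa(v)}]$. Each $m_{uv}(x_u)$ is a polynomial in $\beta$ alone, and $m_{uv}(o_u)=0$.

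For a block $\pi$ and $u\in H$, let

$$\psi_u=\sum_{w\in(ch(u)\cap R^+)\setminus K}m_{uw},\qquad N_\pi=\sum_{x_H}\Big(\sum_{u\in H}\psi_u(x_u)\Big)\prod_{v\in K}p_v .$$

**Lemma 5.** *If $\pi$ is resilient, then $Q_\pi$ does not divide $N_\pi$.*

*Proof.* We first show that some $\psi_u(x_u)$ is a nonzero polynomial. Choose a value $o_b'\ne o_b$ for each node $b$. On every edge $a\to b$ within $V$, set

$$\beta_{ab}(x_a,x_b)=\mathbf 1[x_a\neq o_a]\big(\mathbf 1[x_b=o'_b]-\mathbf 1[x_b=o_b]\big).$$

By backward induction, $m_{ab}(x_a)$ equals $\mathbf 1[x_a\ne o_a]$ times the number of directed paths from $b$ to $S$. This number is positive for $b\in R^+$. Since $\pi$ is resilient, some $\psi_u$ is a nonempty sum of such functions, and is therefore nonzero.

Now grade polynomials by their degree in $\beta$. Let $\ell$ be the least degree that occurs in any $\psi_u(x_u)$ with $u\in H$, and let $\psi_u^{(\ell)}$ denote the part of degree $\ell$. The lowest part of $Q_\pi$ is (7). The polynomial $N_\pi$ has no part of degree below $\ell$, and its part of degree $\ell$ is (7) multiplied by

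$$D=\sum_{u\in H}\ \sum_{x_u\ne o_u}\alpha_u(x_u)\,\psi_u^{(\ell)}(x_u).$$

The $\alpha_u(x_u)$ in this sum are distinct free coordinates. So $D$ is nonzero and involves $\alpha_u$ for some $u\in H$.

Suppose that $N_\pi=Q_\pi M$. Then the lowest part of $M$ is $D$, so $M$ has positive degree in this $\alpha_u$. By Lemma 4, $N_\pi$ has degree at least two in $\alpha_u$. But the $\psi$'s do not involve $\alpha$, so that degree is at most one. ∎

Now we prove Theorem 2.

*Proof.* Suppose that $\varphi$ is recoverable, and take the shift (8). In $\sum_{v\in K}g_v$, the functions $m_{uv}$ on edges inside $K$ cancel. What remains is $\sum_{u\in H}\psi_u(x_u)+b_\pi$, where $b_\pi$ is a polynomial in $\theta$ that does not depend on $x_H$. So the derivative of $Q_\pi$ in the direction $(p_vg_v)$ is $N_\pi+b_\pi Q_\pi$.

Lemma 3, applied to $\log\varphi$, gives

$$\sum_\pi e_\pi\Big(b_\pi+\frac{N_\pi}{Q_\pi}\Big)=0 .$$

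This holds on a nonempty open set of $\theta$, and so it is an identity of rational functions. By Lemma 4, the denominators are pairwise non-proportional irreducible polynomials. Clearing them shows that $Q_\pi$ divides $N_\pi$ whenever $e_\pi\ne0$. By Lemma 5, no surviving block is resilient. ∎

### Theorem 3

When $O=V$, twins have the same domains. So it suffices to prove the theorem for each choice of fixed domains.

**Lemma 6.** *If $\pi$ is not resilient, then $Q_\pi=\rho_\pi\prod_{v\in K\cap R}p_v(x^\pi_{fa(v)})$.*

*Proof.* For $v\in V\setminus R$, the node $S$ is not a descendant of $v$, so $P^*(x_v\mid x_{pa(v)})=p_v$. Since $R^+$ contains the parents of all its nodes,

$$P^*(x_R)=\frac1{P(S=1)}\prod_{v\in R^+}p_v(x_{fa(v)}). \tag{9}$$

Let $x$ agree with $x^\pi$ outside $H$. A factor of (9) can differ between $x$ and $x^\pi$ only if $v$ is in $H$ or is a child of a node in $H$. Since $\pi$ is not resilient, every such $v\in R^+$ lies in $K\cap R$. Hence

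$$\frac{P^*(x_R)}{P^*(x_R^\pi)}=\prod_{v\in K\cap R}\frac{p_v(x_{fa(v)})}{p_v(x^\pi_{fa(v)})}.$$

Substituting into the definition of $\rho_\pi$ proves the claim. ∎

Consequently, if no surviving block is resilient, then

$$\varphi=\kappa\prod_\pi\rho_\pi^{e_\pi},\qquad\text{where}\qquad\log\kappa=\sum_{v\in R}\langle n_v,\log p_v\rangle. \tag{10}$$

Here $\langle\cdot,\cdot\rangle$ denotes the sum of entrywise products.

**Lemma 7.** *If the ratio is balanced, there is a signed table $\mu(x_R)$ with margin $n_v$ on $fa(v)$ for every $v\in R^+$.*

*Proof.* Start with $\mu=0$ and treat the nodes of $R^+$ in turn. At $v$, let $\delta$ be $n_v$ minus the current margin of $\mu$ on $fa(v)$. Add $\delta$ to $\mu$, placing it on the cells that have reference values outside $fa(v)$. The margin on $fa(v)$ is now $n_v$.

Let $w$ be a node treated earlier. Before this step, the margin of $\mu$ on $fa(w)$ was $n_w$. By balance, $\delta$ therefore has margin zero on $fa(v)\cap fa(w)$. So the step leaves the margin on $fa(w)$ unchanged. ∎

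**Lemma 8.** *If $\kappa$ in (10) is recoverable, the ratio is balanced.*

*Proof.* Call a shift *two-signed* if, for each $v\in R$ and each $x_{pa(v)}$, the function $x_v\mapsto g_v$ takes both a positive and a negative value. Such a shift is centered for some positive model. Lemma 3, applied to $\log\kappa$, then gives

$$\sum_{v\in R^+}\langle n_v,g_v\rangle=0. \tag{11}$$

The two-signed shifts form an open subset of the vector space of shifts. To see that this subset is nonempty, number $R$ as $1,2,\dots$ in topological order. For each $u\in R$, choose a child $\nu(u)\in R^+$. Let $\sigma_u(x_u)$ equal $3^u$ at $o_u$ and $-3^u$ elsewhere, and let $\sigma_S=0$. Then

$$g_v=\sigma_v-\sum_{u:\ \nu(u)=v}\sigma_u$$

defines a shift. It is two-signed because $\sum_{u<v}3^u<3^v$.

Equation (11) is linear in $g$, so it holds for all shifts. Given distinct $v,w\in R^+$, take any function $\chi$ of $x_{fa(v)\cap fa(w)}$. Put $g_v=\chi$ and $g_w=-\chi$, and let the other components be zero. Then $\langle n_v,\chi\rangle=\langle n_w,\chi\rangle$ for every such $\chi$, so the two margins agree. ∎

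Now we prove Theorem 3.

*Proof.* ($\Rightarrow$) By Theorem 2, no surviving block is resilient, so (10) holds. Each $\rho_\pi$ is a positive function of the data, so $\kappa$ is recoverable. Lemma 8 gives balance.

($\Leftarrow$) Take $\mu$ from Lemma 7. Its entries sum to zero because $n_S=0$. By (9),

$$\sum_{x_R}\mu(x_R)\log P^*(x_R)=\sum_{v\in R^+}\langle n_v,\log p_v\rangle=\log\kappa .$$

Together with (10), this is (3). ∎

### Proposition 1

*Proof.* We first show that the space $L$ in (4) is the column space of $B$. Since $\log q=B\log Q$, it suffices to show that the functions $\log Q_\pi$ are linearly independent.

Suppose that $\sum_\sigma e_\sigma\log Q_\sigma=0$ with $e_\pi\ne0$. Restrict to additive kernels on some fixed domains, and differentiate in a coordinate that occurs in $Q_\pi$. By Lemma 4, $Q_\pi$ then divides its own nonzero derivative, which is impossible.

Now let $f$ be recoverable, and let $z$ and $w$ be as in the statement. The function $\Phi$ from the proof of Theorem 1 vanishes on the negative points of (4). So $f(e^{\log z+tw})=f(z)$ for small $t$. Differentiating at $t=0$ gives the stated identity.

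Conversely, assume the identity, and take twins in which $f$ is defined. The segment joining their vectors $\log q$ lies in $L\cap(-\infty,0)^k$ and has direction in $\Lambda(q)^\perp$. So $f$ equals a constant $c$ on the segment near its first endpoint. By analyticity, $f_1-cf_2$ vanishes on the whole segment. Hence $f=c$ in both twins. ∎
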